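\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title{Total Variation Scaling Limits of Stochastic Iterative Algorithms\\ for Almost Every Step Size}
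\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite data set, stochastic gradient descent (SGD) with a constant step size $h$ applies one of finitely many maps at each iteration. Its stationary law is therefore generated by an iterated function system and need not have a density. Scaling limits show that this law is close to a Gaussian, but only in metrics that cannot tell a density from a fractal. We prove that, for smooth losses, nondegeneracy of the Gaussian limit is enough to make the stationary law absolutely continuous for almost every small step size. The Hausdorff dimension of the exceptional step sizes tends to zero as $h\to0$. Outside a set of step sizes of superpolynomially small measure, the Gaussian approximation holds in total variation at the optimal rate $\sqrt h$. The results hold in every dimension, for nonconvex losses, and for non-gradient algorithms. The data are fixed and may be discrete, and no genericity, transversality or arithmetic condition is needed. The case of two observations and squared error is the theorem of Erd\H{o}s and Kahane on Bernoulli convolutions. The proof applies the Ornstein--Uhlenbeck limit to the iterate jointly with its derivatives in the step size.
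\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning ask for a zero of an average $\bar g=n^{-1}\sum_{i=1}^n g_i$ of vector fields on $\R^d$. Given a step size $h$, a batch size $b$ and independent uniform indices $I(k,i)\in\{1,\dots,n\}$, a stochastic iterative algorithm computes
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k+h\,G_k(\theta_k),\qquad G_k:=\frac1b\sum_{i=1}^b g_{I(k,i)}.
\end{equation}
The main example is stochastic gradient descent (SGD) for the loss $\ell=n^{-1}\sum_i\ell_i$, where $g_i=-\nabla\ell_i$.

When $h$ is constant, the iterates form a Markov chain and their long-run behavior is described by a stationary law $\pi$. For a stable zero $a$ of $\bar g$, put
\begin{equation}\label{eq:V}
\Sigma_a:=-\nabla\bar g(a),\qquad \Omega_a:=\frac1n\sum_{i=1}^n g_i(a)^{\otimes2},\qquad
V_a:=\int_0^\infty e^{-u\Sigma_a}\Omega_a e^{-u\Sigma_a^\top}\dd u .
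\end{equation}
Near $a$ the rescaled iterates converge to an Ornstein--Uhlenbeck (OU) process, which suggests that $\pi\approx N(a,hV_a/b)$. This Bernstein--von Mises type approximation is the basis for using SGD to quantify uncertainty \citep{mandt,negrea}.

The classical Bernstein--von Mises theorem holds in total variation, so it controls the probability of every event. For \eqref{eq:alg} such a statement is far from clear, because each step has only finitely many outcomes. Take $d=b=1$, $n=2$ and $\ell_i(\theta)=(\theta\pm1)^2/2$. Then $\pi$ is the law of
\begin{equation}\label{eq:bernoulli}
h\sum_{k\ge0}\pm(1-h)^k
\end{equation}
with independent fair signs. This is a Bernoulli convolution, and for some values of $h$ it is singular even though its support is an interval \citep{erdos39}. A singular law is at maximal total variation distance from every nondegenerate Gaussian. So before asking how accurate the Gaussian approximation is for general events, one must ask whether the algorithm samples from a density at all.

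\subsection{Related Work}

Qualitative OU limits are classical \citep{pflug,kushner}, and \citet{negrea} establish them when the sample size grows as the step size shrinks. Our starting point is the work of \citet{wang25}, who made the limit quantitative for $d=1$. They obtain an error of order $\sqrt{h\log(1/h)}$ for smooth functionals of the path, and slower rates in the L\'evy--Prokhorov and bounded Wasserstein metrics. \citet{keslin} have since coupled multivariate trajectories with the OU process. \citet{wang26} and \citet{seo} give Wasserstein bounds for the stationary law. None of these metrics detects singularity. Total variation results such as those of \citet{merad} assume that the gradient noise has an absolutely continuous component, which excludes a finite data set. SGD is treated as an iterated function system by \citet{shirokoff}, and by \citet{camuto}, who bound generalization error through the fractal dimension of $\pi$.

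For \eqref{eq:bernoulli}, \citet{erdos40} proved absolute continuity for almost every small $h$, and \citet{kahane} observed that the dimension of the exceptional set tends to zero with $h$. Much more is now known in this special case \citep{solomyak,shmerkin14,varju}, including new singular parameters \citep{openai}. \citet{sss} treat similarities of the line with unequal ratios, for almost every \emph{vector} of ratios. Results for almost every member of a nonlinear family \citep{ssu,bsss} assume a transversality condition, which already fails for \eqref{eq:bernoulli} when $h$ is small. Results for individual systems close to isometries \citep{bourgain-a,lv,kk} concern M\"obius maps or similarities and rely on a spectral gap or on Diophantine separation.

The maps in \eqref{eq:alg} fall outside these theories. They are nonlinear and nonconformal, they need not be contractions, and once the data are given there is only one scalar parameter to vary, whatever the dimension.

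\subsection{Our Contribution}

We show that this one parameter suffices. Consider stationary laws that concentrate near stable zeros at which the OU limit is nondegenerate.
\begin{enumerate}[(i)]
\item For all small $h$ outside a set of small Hausdorff dimension, every such ergodic law has a density (Theorem~\ref{thm:ac}).
\item For all but a superpolynomially small proportion of step sizes, every such law is within $O(\sqrt{h/b}+h)$ of a Gaussian mixture in total variation, up to the mass it places away from those zeros (Theorem~\ref{thm:tv}).
\end{enumerate}
The constants are uniform in $n$. For SGD on a Morse loss we verify the concentration hypothesis, so the conclusions hold for \emph{every} stationary law. Two observations can suffice in any dimension. To our knowledge, (i) is the first extension of the Erd\H{o}s--Kahane theorem to general smooth nonlinear systems.

The new idea is to lift the algorithm to the derivatives of its iterates with respect to $h$. The OU limit shows that the lifted chain has almost full dimension for every small $h$, and this property takes the place of transversality. The other ingredients are known. The averaging inequality in Section~\ref{sec:averaging} is a form of the velocity averaging lemma \citep{glps}, and its use to bound exceptional parameters follows projection theory \citep{kaufman,falconer,ps}. Almost full dimension at small noise was proved for the Anderson--Bernoulli model by \citet{bourgain-b}. The pair formed by a random power series and its derivative appears in \citet{shmerkin06}. Absolute continuity is obtained by summing over scales in \citet{varju} and \citet{kk}.

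\subsection{Paper Structure}

Section~\ref{sec:approach} explains the method. Section~\ref{sec:main} states the assumptions and the two theorems, and Section~\ref{sec:implications} applies them to nonconvex losses and to growing samples. Both theorems follow from a bound at a single spatial scale, Proposition~\ref{prop:key}, which is proved in Section~\ref{sec:general}. The deductions are in Appendices~\ref{app:ac} and~\ref{app:tv}.

\section{Approach}\label{sec:approach}

We write $\|\cdot\|_1$ for the total variation norm of a signed measure, and identify a measure with its density when it has one.

\subsection{Averaging over the Step Size}\label{sec:averaging}

Fix an integer $K\ge1$ and let $D:=d(K+1)$. The \emph{jet} at $t_0$ of a smooth curve $t\mapsto y(t)$ in $\R^d$ is
\[
z=(z^0,\dots,z^K):=\bigl(y(t_0),y'(t_0),\dots,y^{(K)}(t_0)\bigr)\in\R^D .
\]
Its Taylor polynomial is $p_\tau(z):=\sum_{i=0}^K z^i\tau^i/i!$. If a random jet has a square-integrable density, then the law of $p_\tau(z)$ gains half a derivative for most $\tau$.

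\begin{lemma}[Averaging]\label{lem:avg}
Let $\vartheta\in L^1(\R^D)\cap L^2(\R^D)$ vanish unless $|z^1|,\dots,|z^K|\le M$, where $M\ge1$. Let $\vartheta_\tau$ be the image of $\vartheta$ under $p_\tau$. Then
\[
\int_\R\int_{\R^d}|\xi|\,|\widehat{\vartheta_\tau}(\xi)|^2\dd\xi\dd\tau\le(2\pi)^{d+1}(2M)^D\|\vartheta\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde\vartheta$ be the Fourier transform of $\vartheta$ in $z^0$ alone. Fix $\xi\ne0$. Let $x=z^1\cdot\xi/|\xi|$, and let $x'$ collect the remaining coordinates of $(z^1,\dots,z^K)$. The phase $\xi\cdot\{p_\tau(z)-z^0\}$ equals $\tau|\xi|x$ plus a term that does not involve $x$. By the Cauchy--Schwarz inequality in $x'$,
\[
|\widehat{\vartheta_\tau}(\xi)|^2\le(2M)^D\int\Bigl|\int\tilde\vartheta(\xi,x,x')\,e^{-\mathrm i\tau|\xi|x}\dd x\Bigr|^2\dd x' .
\]
By Plancherel's theorem in $x$, the integral of the right side over $\tau$ is $2\pi|\xi|^{-1}(2M)^D\|\tilde\vartheta(\xi,\cdot)\|_{L^2}^2$. Multiply by $|\xi|$ and apply Plancherel's theorem in $z^0$.
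\end{proof}

\subsection{The Rescaled Algorithm and Its Jets}\label{sec:jets}

Fix $b$ and a reference step size $h_0$. We treat all step sizes $h=th_0$ with $t\in[1,2]$ together, using the same minibatches for each. Put
\[
s:=(h_0/b)^{1/2},\qquad y:=\theta/s .
\]
In these coordinates step $k$ is the map $f_{k,t}(y):=y+(th_0/s)\,G_k(sy)$. For a constant $T$ chosen in Section~\ref{sec:prelim}, we group the steps into \emph{blocks} of length $N:=\lceil T/h_0\rceil$ and set
\[
\Phi_{j,t}:=f_{(j+1)N-1,t}\circ\dots\circ f_{jN,t}.
\]
A \emph{trajectory with parameter $t$} is a sequence with $y_{j+1}=\Phi_{j,t}(y_j)$. A smooth curve $y_0(\cdot)$ of starting points gives a smooth family $y_j(\cdot)$ of trajectories. By the chain rule their jets at $t_0$ satisfy $z_{j+1}=\Psi_j(z_j)$, where the maps $\Psi_j$ of $\R^D$ are independent and identically distributed.

The jet chain has its own OU limit, which is nondegenerate. We use this to show that, from a smooth initial law, its density after $m$ blocks is at most $e^{\omega m}$ with $\omega$ as small as we like. During the same $m$ blocks the algorithm forgets its initial condition down to a scale much finer than $e^{-m}$. At scale $e^{-m}$, Lemma~\ref{lem:avg} gains a factor $e^{-m}$, which outweighs the loss. The law of the iterate therefore has almost no oscillation at that scale, except for a few values of $t$. Summing over $m$ gives a density.

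\section{Stationary Densities and Total Variation Error Bounds}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $g_i$ is infinitely differentiable, and $\sup_\theta\|\nabla^kg_i(\theta)\|\le L_k$ for every $k\ge1$.
\end{assumption}

\begin{assumption}[Stable equilibria]\label{as:sinks}
$\cS$ is a nonempty set of at most $L_0$ zeros of $\bar g$, at mutual distance at least $1/L_0$. For each $a\in\cS$, the eigenvalues of $\Sigma_a$ have positive real parts, and $n^{-1}\sum_i|g_i(a)|^k\le L_k$ for every $k\ge1$.
\end{assumption}

\begin{assumption}[Nondegenerate limit]\label{as:nondeg}
For each $a\in\cS$, either $\Omega_a$ is positive definite, or $V_a$ is positive definite and $\Sigma_a$ is diagonalizable over $\mathbb C$.
\end{assumption}

Fix a compact set $\mathcal P$ of pairs $(\Sigma,\Omega)$ that satisfy these stability and nondegeneracy conditions, containing every $(\Sigma_a,\Omega_a)$. Constants may depend on $d$, $(L_k)$ and $\mathcal P$. They do not otherwise depend on $n$, $b$ or the $g_i$. Exceptional sets of step sizes do depend on the $g_i$.

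\begin{remark}[Assumptions]
The set $\cS$ need not contain all zeros of $\bar g$, and nothing is assumed about the dynamics away from $\cS$. For SGD the matrix $\Sigma_a$ is symmetric, so Assumption~\ref{as:nondeg} says exactly that the Gaussian limit has a density. The kernel of $V_a$ is then the largest $\Sigma_a$-invariant subspace of $\ker\Omega_a$. The assumption is thus equivalent to the following condition:
\begin{equation}\label{eq:hautus}
\text{no eigenvector of $\nabla^2\ell(a)$ is orthogonal to all of $\nabla\ell_1(a),\dots,\nabla\ell_n(a)$.}
\end{equation}
It cannot be dropped. If it fails for quadratic losses with a common Hessian, then $\pi$ is carried by a hyperplane.
\end{remark}

\begin{example}
Assumption~\ref{as:smooth} holds for least squares, logistic regression and Student-$t$ regression, with or without a ridge penalty. If $d=1$, then \eqref{eq:hautus} asks only that some $\ell_i'(a)$ be nonzero. If $\nabla^2\ell(a)$ has distinct eigenvalues, it suffices that one gradient have a nonzero component along each eigenvector, so $n=2$ is allowed in any dimension.
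\end{example}

\subsection{Main Results}

Let $\delta>0$ be the constant from Lemma~\ref{lem:block} below. Let $B_a$ be the ball of radius $\delta$ about $a\in\cS$. For a law $\pi$, write
\[
q(\pi):=1-\sum_{a\in\cS}\pi(B_a)
\]
for the mass it places away from $\cS$.

\begin{theorem}[Absolute continuity]\label{thm:ac}
Suppose Assumptions~\ref{as:smooth}--\ref{as:nondeg} hold, and let $\alpha\in(0,1)$. There exist $\varepsilon,h_*>0$ and a set $\cE\subset(0,h_*)$ of Hausdorff dimension at most $\alpha$ with the following property. For every $h\in(0,h_*)\setminus\cE$ and every $b$, no stationary law $\pi$ of \eqref{eq:alg} with $q(\pi)<\varepsilon$ is singular, and every ergodic one is absolutely continuous.
\end{theorem}

\begin{theorem}[Total variation error bound]\label{thm:tv}
Suppose Assumptions~\ref{as:smooth}--\ref{as:nondeg} hold, and let $A\ge1$. There exist $C,h_*>0$ with the following property. Let $h_0\le h_*$ and $b\le e^{1/h_0}$. For all $h\in[h_0,2h_0]$ outside a set of Lebesgue measure at most $h_0(h_0/b)^{A/2}$, every stationary law $\pi$ of \eqref{eq:alg} satisfies
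\[
\Bigl\|\pi-\sum_{a\in\cS}\pi(B_a)\,N\Bigl(a,\frac hbV_a\Bigr)\Bigr\|_1\le C\Bigl\{\sqrt{h/b}+h+q(\pi)\Bigr\}.
\]
\end{theorem}

\begin{remark}[Interpretation of Theorem~\ref{thm:tv}]
\citet{wang25} assume that the iterates have mean squared error $O(h/b)$ in the case of SGD. The same bound for $\pi$ gives $q(\pi)=O(h/b)$, so the last term is negligible.

The rate $\sqrt h$ cannot be improved. Let $d=b=1$ and $g_i(\theta)=x_i-\theta$, where the $x_i$ have mean zero, variance $\Omega$ and third moment $\kappa_3\ne0$. Summing cumulants in the series for $\theta$ gives
\[
\int\sin(\theta/\sqrt h)\,\pi(\mathrm d\theta)=-\tfrac1{18}e^{-\Omega/4}\kappa_3\sqrt h+O(h),
\]
whereas this integral vanishes under the Gaussian limit.
\end{remark}

\begin{remark}[Scope]
The theorems do not say which step sizes are exceptional. Removing $\cE$ would prove that \eqref{eq:bernoulli} has a density for every small $h$, which to our knowledge is open. We do not track the dependence of the constants on $d$. No total variation bound can hold for paths, because $\theta_k$ takes finitely many values given $\theta_0$.
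\end{remark}

\section{Implications of the Main Results}\label{sec:implications}

\subsection{Nonconvex Losses on a Fixed Data Set}

For gradient algorithms the hypothesis on $q(\pi)$ can be verified directly. That unstable equilibria carry no mass in the limit is classical \citep{fort}; we need a rate.

\begin{corollary}\label{cor:morse}
Fix $b$ and losses $\ell_1,\dots,\ell_n$ whose derivatives of each order at least two are bounded. Suppose that $\ell(\theta)\to\infty$ as $|\theta|\to\infty$, and that $1+\max_i|\nabla\ell_i|\le C|\nabla\ell|$ outside a compact set. Suppose also that every critical point of $\ell$ has an invertible Hessian and satisfies \eqref{eq:hautus}. Let $\cS$ be the set of local minimizers. Then stationary laws of SGD exist for all small $h$, and the following hold.
\begin{enumerate}[(a)]
\item The set of $h<h_0$ for which some stationary law fails to have a density has Hausdorff dimension tending to zero as $h_0\to0$.
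\item For each $A$, and for $h\in[h_0,2h_0]$ outside a set of measure $O(h_0^A)$, every stationary law satisfies $\|\pi-\sum_{a\in\cS}\pi(B_a)N(a,hV_a/b)\|_1=O(\sqrt h)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here constants may depend on the losses and on $b$. There are finitely many critical points, and Assumptions~\ref{as:smooth}--\ref{as:nondeg} hold. Let $P$ be the transition operator. We show in three steps that $q(\pi)\le Ch$ for every stationary $\pi$.

First, Taylor's formula gives $P\ell\le\ell-\frac h2|\nabla\ell|^2+Ch^2$ for small $h$. The chain is Feller and $\ell$ is bounded below. By the standard drift criteria \citep[Chapters 12 and 14]{mt}, a stationary law exists and each one satisfies $\pi(|\nabla\ell|^2)\le Ch$. So any fixed closed set without critical points has mass $O(h)$.

Second, we improve this to $O(h^2)$ for a compact set $F$ without critical points. Take $\psi\in C_c^\infty$ equal to $1$ on $F$ and to $0$ near the critical points. Take $\eta>0$ smaller than every gap between distinct critical values, and so small that $\nabla(\ell+\eta\psi)\cdot\nabla\ell\ge\frac12|\nabla\ell|^2$. At each point of $F$, one of $\ell$ and $\ell+\eta\psi$ is not a critical value of $\ell$. By compactness there is a smooth nondecreasing $H$, with $H'$ compactly supported away from the critical values, such that
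\[
\varphi:=H(\ell)+H(\ell+\eta\psi)\quad\text{satisfies}\quad\nabla\varphi\cdot\nabla\ell\ge\one_F .
\]
The support of $\nabla\varphi$ is compact and contains no critical point. Hence $|P\varphi-\varphi+h\nabla\varphi\cdot\nabla\ell|\le Ch^2\one_{F'}$ for small $h$, where $F'$ is a fixed compact set without critical points. Integrating against $\pi$ gives $\pi(F)\le Ch\,\pi(F')\le Ch^2$.

Third, place the origin at a critical point that is not a local minimizer. Let $\Pi_-\neq0$ and $\Pi_+$ project onto the negative and positive eigenspaces of the Hessian, and put $Q(\theta)=|\Pi_-\theta|^2-\kappa|\Pi_+\theta|^2$. By \eqref{eq:hautus}, $\E Q(G_0(0))>0$ for small $\kappa>0$. Also $-\nabla Q\cdot\nabla\ell\ge0$ near the origin. So for some small $r>0$,
\[
PQ-Q=-h\nabla Q\cdot\nabla\ell+h^2\,\E Q(G_0(\theta))\ge ch^2\qquad(|\theta|\le r).
\]
Multiply $Q$ by a smooth cutoff that equals $1$ for $|\theta|\le2r$ and $0$ for $|\theta|\ge3r$. Stationarity and the second step give
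\[
ch^2\,\pi(|\theta|\le r)\le Ch\,\pi(r\le|\theta|\le4r)\le Ch^3 .
\]
Thus $q(\pi)\le Ch$, and (b) follows from Theorem~\ref{thm:tv}.

For (a), the singular part of a stationary law is stationary (see Appendix~\ref{app:ac}). If it were nonzero, its normalization would be a singular stationary law with $q\le Ch<\varepsilon$. Theorem~\ref{thm:ac} excludes this for small $h\notin\cE$, and $\alpha$ is arbitrary.
\end{proof}

\subsection{A Bernstein--von Mises Theorem for Arbitrary Data}

Next consider the statistical scaling $h=2wb/n$ of \citet{negrea} and \citet{wang25}, where $w$ is a tuning constant. The data below are deterministic, so binary responses, categorical covariates and repeated observations are all allowed.

\begin{corollary}\label{cor:bvm}
For each $n$, let the losses satisfy Assumptions~\ref{as:smooth}--\ref{as:nondeg} with $\cS=\{\hat\theta_n\}$ and with $(L_k)$ and $\mathcal P$ independent of $n$. Let $b_n=o(n/\log n)$, and let $\pi_{n,w}$ be a stationary law of SGD with $h=2wb_n/n$. Suppose that $\int|\theta-\hat\theta_n|^2\dd\pi_{n,w}=O(1/n)$ for each $w$. Then for Lebesgue-almost every $w>0$,
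\[
\bigl\|\pi_{n,w}-N(\hat\theta_n,\,2wV_{\hat\theta_n}/n)\bigr\|_1=O\bigl(n^{-1/2}+b_n/n\bigr).
\]
The moment condition holds if the average losses are strongly convex, uniformly in $n$.
\end{corollary}

\begin{proof}
For $w\in[w_0,2w_0]$, apply Theorem~\ref{thm:tv} with $h_0=2w_0b_n/n$ and $A=4$. The exceptional values of $w$ have measure $O(n^{-2})$, so almost every $w$ is exceptional only finitely often. Chebyshev's inequality gives $q(\pi_{n,w})=O(1/n)$. The last claim follows from the one-step bound $\E|\theta_1-\hat\theta_n|^2\le(1-ch)|\theta_0-\hat\theta_n|^2+Ch^2/b_n$.
\end{proof}

\section{A General Bound at a Single Scale}\label{sec:general}

We keep the notation of Section~\ref{sec:approach} and Assumptions~\ref{as:smooth}--\ref{as:nondeg}. Constants $c,C,C_1,\dots$ may also depend on the jet order $K$. They never depend on $h_0$, $b$, $t$, or on the parameters $R$ and $m$ introduced below. The step size $h_0$ is always small enough, with a threshold that may depend on $K$ and $R$ but not on $b$ or $m$. We write $\dist(y):=\min_{a\in\cS}|y-a/s|$.

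\subsection{Preliminary Calculations}\label{sec:prelim}

Choose $T\ge1$ so that $\|e^{-u\Sigma}\|\le e^{-3}$ for all $u\ge T$ and $(\Sigma,\Omega)\in\mathcal P$. Let $\zeta_{k,a}:=\sqrt b\,G_k(a)$. These vectors are centered with covariance $\Omega_a$, and each of their moments is bounded uniformly in $b$. The noise in block $j$ is measured by
\[
\nu_j:=\max_{a\in\cS,\;l\le N}\Bigl|\sqrt{h_0}\sum_{k=jN}^{jN+l-1}\zeta_{k,a}\Bigr|,\qquad
\nu_j':=\max_{a\in\cS,\;l\le N}\Bigl\|h_0\sum_{k=jN}^{jN+l-1}\{\nabla G_k(a)+\Sigma_a\}\Bigr\| .
\]
Doob's inequality gives $\E\nu_j^4\le C$ and $\E(\nu_j')^2\le Cs^2$. Call block $j$ \emph{regular} if $s\nu_j\le\delta^2$ and $\nu_j'\le\delta$. This event does not depend on $t$, and once $\delta$ is fixed,
\begin{equation}\label{eq:irregular}
\PP(\text{block $j$ is not regular})\le Cs^2 .
\end{equation}

\begin{lemma}[Block maps]\label{lem:block}
There is $\delta\in(0,1/(8L_0))$, independent of $K$, such that the following hold for all $t\in[1,2]$ and $a\in\cS$.
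\begin{enumerate}[(a)]
\item $\Phi_{j,t}$ is a diffeomorphism, it and its inverse are $C$-Lipschitz, and $|\Phi_{j,t}(a/s)-a/s|\le C\nu_j$.
\item If $i+l\ge1$, then $\|\partial_t^i\nabla^l\Phi_{j,t}(y)\|\le C_{i,l}\{1+\nu_j+\dist(y)\}^i$.
\item If block $j$ is regular, then $\Phi_{j,t}$ maps the ball $|y-a/s|\le4\delta/s$ into itself, and $\|\nabla\Phi_{j,t}\|\le e^{-2}$ on that ball.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $j=0$ and substitute $y=a/s+tx$. Step $k$ becomes
\[
x_{k+1}=x_k+\sqrt{h_0}\,\zeta_{k,a}+h_0H_k(t,x_k),\qquad H_k(t,x):=s^{-1}\{G_k(a+stx)-G_k(a)\}.
\]
Assumption~\ref{as:smooth} gives $|H_k|\le C|x|$, and $\|\partial_t^i\nabla^lH_k\|\le C_{i,l}(1+|x|)^i$ for $i+l\ge1$. Each step has derivative $I+O(h_0)$, and $Nh_0\le T+1$. Gr\"onwall's inequality gives
\[
X:=\max_{k\le N}|x_k|\le C(|x_0|+\nu_0).
\]
These facts prove (a).

For (b), apply $\partial_t^i\nabla_{x_0}^l$ to the recursion. The term $\zeta_{k,a}$ disappears, and we obtain a linear recursion with coefficient $I+O(h_0)$. Its forcing term involves only derivatives of $x_k$ of lower total order. By induction on $i+l$ the forcing is $O(h_0(1+X)^i)$, and so $\|\partial_t^i\nabla_{x_0}^lx_k\|\le C_{i,l}(1+X)^i$. Now differentiate
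\[
\Phi_{0,t}(y)=a/s+t\,x_N\bigl(t,(y-a/s)/t\bigr),
\]
choosing $a/s$ nearest to $y$. Each derivative in $t$ contributes at most one factor $C\{1+\nu_0+\dist(y)\}$.

For (c), regularity gives $sX\le C\delta$. Hence $\nabla G_k(\theta_k)=\nabla G_k(a)+O(\delta)$ throughout the block. The Jacobian $M_k$ of the first $k$ steps satisfies
\[
M_k=I-th_0\sum_{l<k}\Sigma_aM_l+th_0\sum_{l<k}\{\nabla G_l(\theta_l)+\Sigma_a\}M_l .
\]
Since $\sum_l\|M_{l+1}-M_l\|\le C$, summation by parts bounds the last term by $C(\delta+\nu_0')\le C\delta$. Gr\"onwall's inequality then gives $M_N=e^{-tT\Sigma_a}+O(\delta+h_0)$. The constants here do not depend on $\delta$, so $\|M_N\|\le e^{-2}$ when $\delta$ is small. Finally, (a) gives $s|\Phi_{0,t}(y)-a/s|\le4e^{-2}\delta+C\delta^2\le4\delta$.
\end{proof}

The $i$th component of $\Psi_j(z)$, for $i\ge1$, is $\nabla\Phi_{j,t_0}(z^0)z^i$ plus a function of $z^0,\dots,z^{i-1}$. Therefore $\Psi_j$ is a diffeomorphism of $\R^D$, and
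\begin{equation}\label{eq:jac}
\det\nabla\Psi_j(z)=\{\det\nabla\Phi_{j,t_0}(z^0)\}^{K+1}\ge e^{-C}.
\end{equation}

\subsection{The Scaling Limit of the Jet}

By \eqref{eq:jac}, $J$ blocks multiply the supremum of a density by at most $e^{CJ}$. The next lemma shows that for jets starting in
\[
Z_\rho:=\{z\in\R^D:\ |z-(a/s,0,\dots,0)|\le\rho\text{ for some }a\in\cS\},
\]
averaging over the minibatches replaces this factor by one that does not grow with $J$.

\begin{lemma}\label{lem:ou}
There is $C_1\ge1$ such that the following holds for all $\rho\ge1$ and $J\ge1$, once $h_0$ is small enough in terms of $\rho$ and $J$. For all $t_0\in[1,2]$ and $z'\in\R^D$, the map $\Psi:=\Psi_{J-1}\circ\dots\circ\Psi_0$ satisfies
\[
\E\left[\frac{\one\{\Psi^{-1}(z')\in Z_\rho\}}{\det\nabla\Psi(\Psi^{-1}(z'))}\right]\le C_1\rho^D .
\]
\end{lemma}

\begin{proof}
It suffices to treat one of the balls in $Z_\rho$, which we center at the origin. Fix $\rho$ and $J$. Take any sequence of problems, batch sizes and points $t_0,z'$ along which $h_0\to0$. We must bound the limit superior of the expectation by $C\rho^D$, with $C$ independent of $\rho$ and $J$. We may assume that $t_0$ converges and that $(\Sigma_a,\Omega_a)\to(\Sigma,\Omega)\in\mathcal P$.

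\emph{Linearization.} Let $\Phi_t$ be the composition of the $J$ block maps. Compare it with the corresponding map for the affine fields $g_i(a)-\Sigma_a(\theta-a)$, namely
\[
\Phi^{\mathrm{lin}}_t(y)=(I-th_0\Sigma_a)^{JN}y+\Gamma_t,\qquad
\Gamma_t:=t\sqrt{h_0}\sum_{k<JN}(I-th_0\Sigma_a)^{JN-1-k}\zeta_{k,a}.
\]
At a point $y$, the $k$th steps of the two systems differ by $th_0\{\nabla G_k(a)+\Sigma_a\}y+O(h_0s|y|^2)$. Along the iterates the first terms are martingale differences, whose partial sums are $O(s)$ in $L^2$. By the inequalities of Doob and Gr\"onwall, $\Phi_t(y)-\Phi_t^{\mathrm{lin}}(y)\to0$ in probability for each fixed $(t,y)$. Lemma~\ref{lem:block} applies to both systems, so their derivatives of each order are bounded in probability on $[1,2]\times\{|y|\le\rho\}$. By the Arzel\`a--Ascoli theorem, the difference tends to zero in probability in $C^K$ on that set. Hence, uniformly for $|z|\le\rho$,
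\begin{equation}\label{eq:affine}
\Psi(z)=\mathbf Mz+\boldsymbol\Gamma+o_{\PP}(1),\qquad\det\nabla\Psi(z)=\det\mathbf M+o_{\PP}(1).
\end{equation}
Here $\mathbf M$ is the invertible linear map on jets induced by $y\mapsto e^{-tJT\Sigma}y$ at the limiting $t_0$, and $\boldsymbol\Gamma$ is the jet of $\Gamma_t$.

\emph{Nondegeneracy.} By Lyapunov's central limit theorem, $\boldsymbol\Gamma$ converges in law to the jet of
\[
t\mapsto t\int_0^{JT}e^{-tu\Sigma}\,\Omega^{1/2}\dd W_u ,
\]
where $W$ is a Brownian motion. We claim that this Gaussian vector has a positive definite covariance. The prefactor $t$ acts invertibly on jets and may be ignored. If a linear functional $(c_0,\dots,c_K)$ of the jet has variance zero, then
\[
\sum_{i=0}^K(-u)^i\,c_i^\top\Sigma^ie^{-t_0u\Sigma}\,\Omega^{1/2}=0\qquad(0\le u\le T).
\]
If $\Omega$ is invertible, we cancel $e^{-t_0u\Sigma}\Omega^{1/2}$ and compare coefficients to get $c_i=0$. Otherwise $\Sigma=\sum_\lambda\lambda\Pi_\lambda$, with distinct nonzero eigenvalues $\lambda$ and spectral projections $\Pi_\lambda$. The functions $u^ie^{-t_0\lambda u}$ are linearly independent, so $c_i^\top\Pi_\lambda\Omega^{1/2}=0$ for all $i$ and $\lambda$. Then $c_i^\top Vc_i=0$, with $V$ as in \eqref{eq:V}, and again $c_i=0$.

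The covariance increases with $J$. For $J=1$ it is continuous on the compact set $\mathcal P\times[1,2]$. So the limiting Gaussian density is bounded by a constant that does not depend on $J$.

\emph{Conclusion.} Let $B$ be the ball of radius $2\rho$ in $\R^D$. By \eqref{eq:jac} and \eqref{eq:affine}, the expectation is at most
\[
\frac2{\det\mathbf M}\,\PP(\boldsymbol\Gamma\in z'-\mathbf MB)+e^{CJ}o(1).
\]
Weak convergence to a nondegenerate Gaussian is uniform over convex sets. The probability is therefore at most $C\rho^D\det\mathbf M+o(1)$.
\end{proof}

\subsection{Controlling Excursions}

The chain may leave the neighborhood of $\cS$, and outside it we know only Lipschitz bounds. We show that rare excursions cost a small exponential factor.

Let $R$ be a large constant, to be chosen, and put $\varepsilon:=1/R$. For an integer $m$ write
\[
\Lambda:=e^{\varepsilon m},\qquad\text{and assume from now on that }\Lambda\ge1/s .
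\]
Since $s\le\sqrt{h_0}$, we may assume that $\Lambda$ exceeds $R$ and any given constant. In particular $\varepsilon m\ge1$.

Call block $j$ \emph{quiet} if it is regular and $\nu_j\le R$. Put $X_j:=0$ for a quiet block and $X_j:=1+\log(1+\nu_j)$ otherwise. By \eqref{eq:irregular} and the Cauchy--Schwarz inequality, $\E e^{X_j}\le1+C(R^{-2}+s)\le e^\varepsilon$ when $R$ is large and $h_0$ is small. The $X_j$ are independent, so
\begin{equation}\label{eq:Q}
\cQ:=\Bigl\{\sum_{j<m}X_j\le2\varepsilon m\Bigr\}\qquad\text{satisfies}\qquad\PP(\cQ^c)\le1/\Lambda .
\end{equation}
A trajectory $(y_j)_{j\le m}$ is \emph{tame} if $\cQ$ holds and $\dist(y_j)\le3\delta/s$ for all but at most $2\varepsilon m$ indices $j<m$.

\begin{lemma}[Tame trajectories]\label{lem:tame}
There are $C_2,C_3\ge1$ such that every tame trajectory $(y_j)$ with parameter $t$ has the following properties.
\begin{enumerate}[(a)]
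\item Let $y_j(\cdot)$ be a smooth family of trajectories with $y_j(t)=y_j$ and $|y_0^{(i)}(t)|\le1$ for $1\le i\le K+1$. Then
\[
\dist(y_j)\le\Lambda^{C_2},\qquad|y_j^{(i)}(t)|\le\Lambda^{C_2}\qquad(j\le m,\ 1\le i\le K+1).
\]
With $\rho:=C_2R^K$, the jet of $y_j(\cdot)$ at $t$ lies in $Z_\rho$ for all but at most $C_2\varepsilon m$ indices $j\le m$.
\item If $(\tilde y_j)$ is a trajectory with parameter $\tilde t$ and $|\tilde y_0-y_0|+|\tilde t-t|\le\Lambda^{-C_3}$, then
\[
|\tilde y_j-y_j|\le\Lambda^{C_3}\bigl(e^{-2j}|\tilde y_0-y_0|+|\tilde t-t|\bigr)\qquad(j\le m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call $j<m$ \emph{good} if block $j$ is quiet and $\dist(y_j)\le3\delta/s$, and \emph{bad} otherwise. There are at most $4\varepsilon m$ bad indices, and $\nu_j\le\Lambda^2$ for all $j<m$.

(a) Some $j\le2\varepsilon m$ has $\dist(y_j)\le3\delta/s$. Lemma~\ref{lem:block}(a) gives $\dist(y_l)\le C\{\dist(y_{l+1})+\nu_l\}$ for every $l$. Iterating backward from $j$ yields $\dist(y_0)\le\Lambda^C$.

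Put $x_{0,j}:=\dist(y_j)$ and $x_{i,j}:=|y_j^{(i)}(t)|^{1/i}$ for $1\le i\le K+1$. By the chain rule, $y_{j+1}^{(i)}$ equals $\nabla\Phi_{j,t}(y_j)\,y_j^{(i)}$ plus finitely many terms
\[
\partial_t^{i_0}\nabla^l\Phi_{j,t}(y_j)\bigl[y_j^{(i_1)},\dots,y_j^{(i_l)}\bigr],\qquad i_0+\dots+i_l=i,\quad1\le i_1,\dots,i_l<i .
\]
Apply Lemma~\ref{lem:block} and take $i$th roots. For $0\le i\le K+1$ this gives
\[
x_{i,j+1}\le\beta_j\,x_{i,j}+C\Bigl(1+\nu_j+\sum_{l<i}x_{l,j}\Bigr),
\]
where $\beta_j=e^{-2/(K+1)}$ for good $j$ and $\beta_j=C$ for bad $j$. The system is triangular. So for a small constant $\kappa>0$, the sum $S_j:=\sum_i\kappa^ix_{i,j}$ satisfies
\[
S_{j+1}\le(1-2c)S_j+CR\quad(j\text{ good}),\qquad S_{j+1}\le C(S_j+Re^{X_j})\quad(j\text{ bad}),
\]
with $0<c<1/2$. Let $R':=CR/c$, with $C\ge1$ from the first inequality, and let $u_j:=\log\max(S_j/R',1)$. Then $u_0\le C\varepsilon m$, and
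\[
u_{j+1}\le(u_j-c)_+\quad(j\text{ good}),\qquad u_{j+1}\le u_j+C+X_j\quad(j\text{ bad}).
\]
The increases of $u_j$ total at most $C\varepsilon m$. Hence $\max_ju_j\le C\varepsilon m$, which proves the two displayed bounds. Each good $j$ with $u_j\ge c$ lowers $u_j$ by at least $c$, so there are at most $C\varepsilon m$ such indices. At every other good index we have $S_j\le CR$, and the jet lies in $Z_\rho$.

(b) Let $e_j:=|\tilde y_j-y_j|$, and suppose $e_j\le1$. If $j$ is good, both points lie in one of the balls of Lemma~\ref{lem:block}(c). Part (a), applied with a constant initial curve, and Lemma~\ref{lem:block}(b) give $|\Phi_{j,\tilde t}(y_j)-\Phi_{j,t}(y_j)|\le\Lambda^C|\tilde t-t|$. Therefore
\[
e_{j+1}\le\beta_j'e_j+\Lambda^C|\tilde t-t|,
\]
with $\beta_j'=e^{-2}$ for good $j$ and $\beta'_j=C$ for bad $j$. Any product of $l$ consecutive factors $\beta_j'$ is at most $\Lambda^Ce^{-2l}$. The claimed bound follows by induction, and it keeps $e_j\le1$.
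\end{proof}

\subsection{Final Bound}

We discard trajectories with many excursions by means of a continuous weight. Let $\chi(y):=\min\{1,(s\dist(y)/\delta-1)_+\}$, and define
\begin{equation}\label{eq:weight}
w_m(y_0,\dots,y_{m-1}):=\min\Bigl\{1,\Bigl(2-\frac1\varepsilon\max_{1\le l\le m}\frac1l\sum_{j=m-l}^{m-1}\chi(y_j)\Bigr)_+\Bigr\}.
\end{equation}
For $s\le\delta\varepsilon$, the weight is $1$-Lipschitz in the supremum norm. If it is positive, then $\dist(y_j)\le2\delta/s$ for all but at most $2\varepsilon m$ indices. For the trajectory with parameter $t$ started at $y$, define the weighted law of its endpoint by
\[
\mu_{m,t,y}(\cdot):=\E\bigl[w_m(y_0,\dots,y_{m-1})\,\one\{y_m\in\cdot\}\bigr].
\]

Fix a smooth probability density $\phi$ supported in the unit ball. Put $\phi_m(y):=e^{dm}\phi(e^my)$ and $\Delta_m:=\phi_{m+1}-\phi_m$. Convolution with $\Delta_m$ extracts the oscillation of a measure at scale $e^{-m}$. We have
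\begin{equation}\label{eq:Delta}
\|\Delta_m\|_1\le2,\qquad\|\Delta_m(\cdot-v)-\Delta_m\|_1\le Ce^m|v|,\qquad|\widehat{\Delta_m}(\xi)|^2\le Ce^{-m}|\xi| .
\end{equation}

\begin{proposition}[Single-scale bound]\label{prop:key}
For every $\alpha\in(0,1)$ there exist $\varepsilon\in(0,1/4)$ and $C,h_*>0$ with the following property. For all $h_0\le h_*$, all $b$, and all $m\ge\varepsilon^{-1}\log(1/s)$, there is a union $E_m$ of at most $e^{\alpha m}$ intervals of length $e^{-m}$ such that
\[
\sup_{y\in\R^d}\|\Delta_m*\mu_{m,t,y}\|_1\le Ce^{-\varepsilon m}\qquad\text{for all }t\in[1,2]\setminus E_m .
\]
\end{proposition}

\begin{proof}
Choose $K$ so that $\eta:=2/(K+1)\le\alpha/2$. We will choose $R$ large in terms of $K$, and then $h_*$ small. Put
\[
J:=\lceil\sqrt R\rceil,\qquad\omega:=R^{-1/2}\log R\ge\varepsilon,\qquad r:=\Lambda^{-C_3-2}.
\]
Divide $[1,2]$ into $\lceil e^{\eta m}\rceil$ equal intervals, which we call \emph{windows}. For large $R$ their length is at most $e^{-\eta m}\le r$. Let $\mathcal X$ be an $r$-net of $\{y:\dist(y)\le\Lambda^{C_2}\}$ with at most $\Lambda^C$ points.

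Fix a window, with left endpoint $t_0$, and a point $x\in\mathcal X$. Let $z_0$ be uniform on the ball of radius $r$ about $(x,0,\dots,0)\in\R^D$, independently of the minibatches. Consider the family of trajectories with $y_0(t)=p_{t-t_0}(z_0)$, and let $z_j$ be its jets at $t_0$. Define
\[
w:=\one_\cQ\,w_m\bigl(y_0(t_0),\dots,y_{m-1}(t_0)\bigr),\qquad\vartheta(\cdot):=\E\bigl[w\,\one\{z_m\in\cdot\}\bigr].
\]

\emph{Step 1: the density of $\vartheta$.} Split the $m$ blocks into $\lfloor m/J\rfloor$ consecutive groups of $J$ blocks and a remainder of fewer than $J$ blocks. Let $\mathcal B$ be the random set of groups at whose start the jet is outside $Z_\rho$, where $\rho=C_2R^K$. If $w>0$, the trajectory at $t_0$ is tame, so $|\mathcal B|\le C_2\varepsilon m$.

Fix a value of $\mathcal B$ of at most this size, and follow the law of the jet chain restricted to that value. The initial density is at most $Cr^{-D}$. By \eqref{eq:jac}, a group in $\mathcal B$ multiplies the supremum of the density by at most $e^{CJ}$, and so does the remainder. By Lemma~\ref{lem:ou} and the independence of the groups, any other group multiplies it by at most $C_1\rho^D$. There are at most $2^{m/J}$ values of $\mathcal B$. Hence $\vartheta$ has a density bounded by
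\[
Cr^{-D}\,(2C_1\rho^D)^{m/J}\,e^{CJ(C_2\varepsilon m+1)}\le e^{C\omega m}.
\]
Since its mass is at most one, $\|\vartheta\|_{L^2}^2\le e^{C\omega m}$. By Lemma~\ref{lem:tame}(a), it is supported where $\dist(z^0),|z^1|,\dots,|z^K|\le\Lambda^{C_2}$.

\emph{Step 2: the exceptional parameters.} Let $F(\tau):=\|\Delta_m*\vartheta_\tau\|_1$. For $|\tau|\le2$, the function $\Delta_m*\vartheta_\tau$ is supported on a set of volume at most $\Lambda^C$. The Cauchy--Schwarz inequality, \eqref{eq:Delta} and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:F}
\int_{-2}^2F(\tau)^2\dd\tau\le e^{-m+C\omega m}.
\end{equation}
By \eqref{eq:Delta}, $F$ is also $e^m\Lambda^C$-Lipschitz on $[-2,2]$.

Take a maximal $\frac12e^{-m}$-separated subset of $\{\tau\in[0,1]:F(\tau)>1/\Lambda\}$. Its points are the centers of disjoint intervals of length $e^{-m}\Lambda^{-C}$ on which $F\ge1/(2\Lambda)$. By \eqref{eq:F} there are at most $e^{C\omega m}$ of them. So the parameters $t$ in the window with $F(t-t_0)>1/\Lambda$ are covered by $e^{C\omega m}$ intervals of length $e^{-m}$.

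Let $E_m$ be the union of these intervals over all windows and all $x\in\mathcal X$. Their number is at most $e^{(\eta+C\omega)m}$, which is at most $e^{\alpha m}$ when $R$ is large.

\emph{Step 3: comparison with the algorithm.} Let $t\in[1,2]\setminus E_m$ and $y\in\R^d$. Let $(\tilde y_j)$ be the trajectory with parameter $t$ started at $y$, and put $\tilde w:=\one_\cQ\,w_m(\tilde y_0,\dots,\tilde y_{m-1})$. If $\dist(y)>\Lambda^{C_2}$, this trajectory is never tame. Then $\tilde w=0$, and $\mu_{m,t,y}$ has mass at most $1/\Lambda$ by \eqref{eq:Q}.

Otherwise, use the window containing $t$ and a point $x\in\mathcal X$ within $r$ of $y$. Consider $(\tilde y_j)$ together with the trajectories $(y_j(t'))$ for $t'$ in the window. Their starting points differ by at most $6r$ and their parameters by at most $r$. If $w>0$ or $\tilde w>0$, then one of them is tame, with $2\delta$ in place of $3\delta$. By Lemma~\ref{lem:tame}(b), all the others stay within $7r\Lambda^{C_3}\le1/\Lambda$ of it, so they are tame as well. Since $w_m$ is $1$-Lipschitz, we have in every case
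\[
|w-\tilde w|\le1/\Lambda .
\]
Suppose $w>0$. Lemma~\ref{lem:tame}(b), applied with equal parameters, gives $|\tilde y_m-y_m(t)|\le e^{-2m}$. Lemma~\ref{lem:tame}(a) bounds $y_m^{(K+1)}$ throughout the window, so Taylor's formula gives
\[
|y_m(t)-p_{t-t_0}(z_m)|\le\Lambda^{C_2}e^{-(K+1)\eta m}=\Lambda^{C_2}e^{-2m}.
\]
Combining these bounds with \eqref{eq:Q} and \eqref{eq:Delta},
\[
\|\Delta_m*\mu_{m,t,y}\|_1\le F(t-t_0)+4/\Lambda+C\Lambda^{C_2}e^{-m}\le C/\Lambda ,
\]
provided $R\ge C_2+1$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:ac}}\label{app:ac}

Take $\varepsilon$, $h_*$ and $E_m$ from Proposition~\ref{prop:key}. Let $\pi$ be stationary for $h=th_0$, and let $\bar\pi$ be its image under $\theta\mapsto\theta/s$. Suppose that
\begin{equation}\label{eq:goodt}
t\notin\bigcup_{m\ge m_0}E_m\qquad\text{for some }m_0\ge\varepsilon^{-1}\log(1/s).
\end{equation}
Let $(y_j)_{j\in\mathbb Z}$ be a two-sided stationary version of the rescaled chain, observed at the ends of blocks. Define
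\[
\pi_m(\cdot):=\E\bigl[w_m(y_{-m},\dots,y_{-1})\,\one\{y_0\in\cdot\}\bigr]=\int\mu_{m,t,y}(\cdot)\,\bar\pi(\mathrm dy).
\]
By \eqref{eq:weight} these weights decrease with $m$. So $\pi_m$ decreases to a measure $\pi_\infty\le\bar\pi$. The maximal ergodic inequality gives
\begin{equation}\label{eq:maximal}
\|\bar\pi-\pi_\infty\|_1\le\PP\Bigl\{\sup_{l\ge1}\frac1l\sum_{j=1}^l\chi(y_{-j})>\varepsilon\Bigr\}\le\frac{\E\chi(y_0)}\varepsilon\le\frac{q(\pi)}\varepsilon .
\end{equation}
Now write
\[
\phi_{m+1}*\pi_{m+1}-\phi_m*\pi_m=\Delta_m*\pi_m-\phi_{m+1}*(\pi_m-\pi_{m+1}).
\]
For $m\ge m_0$ the first term has norm at most $Ce^{-\varepsilon m}$, by Proposition~\ref{prop:key}. The norms of the second terms sum to at most $q(\pi)/\varepsilon$. So $\phi_m*\pi_m$ converges in $L^1$. Its weak limit is $\pi_\infty$, and therefore $\pi_\infty$ is absolutely continuous. Summing the same bounds and using \eqref{eq:maximal} also gives
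\begin{equation}\label{eq:fine}
\|\bar\pi-\phi_{m_0}*\bar\pi\|_1\le C\varepsilon^{-1}\bigl\{e^{-\varepsilon m_0}+q(\pi)\bigr\}.
\end{equation}

If $q(\pi)<\varepsilon$, then $\pi_\infty\ne0$ by \eqref{eq:maximal}, so $\pi$ is not singular. The rest is the usual purity argument. Let $\pi^{\mathrm{ac}}$ be the absolutely continuous part of $\pi$. Every step of \eqref{eq:alg} is a diffeomorphism, so $\pi^{\mathrm{ac}}P$ is absolutely continuous. It is bounded by $\pi P=\pi$, hence by $\pi^{\mathrm{ac}}$, and it has the same mass as $\pi^{\mathrm{ac}}$. Thus $\pi^{\mathrm{ac}}$ and $\pi-\pi^{\mathrm{ac}}$ are both stationary. If $\pi$ is ergodic, one of them vanishes.

Condition \eqref{eq:goodt} fails only on $\limsup_mE_m$. This set has Hausdorff dimension at most $\alpha$, because $\sum_me^{\alpha m}e^{-\alpha'm}<\infty$ for every $\alpha'>\alpha$. Let $\cE$ be the union of the sets $h_0\limsup_mE_m$ over $h_0=2^{-k}h_*$, $k\ge1$, and over all $b$, intersected with $(0,h_*)$. The union is countable, so $\cE$ also has dimension at most $\alpha$. \qed

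\section{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

Inequality \eqref{eq:fine} controls the scales below a large power of $s$. The remaining scales can be controlled for every step size. Let $\gamma_a$ be the density of $N(a/s,tV_a)$, and put $\sigma:=s+h_0$.

\begin{lemma}[Polynomial scales]\label{lem:coarse}
For every $A_1\ge1$ there is $C$ with the following property. If $h_0$ is small, $b\le e^{1/h_0}$, $t\in[1,2]$ and $s^{A_1}\le e^{-m}\le s$, then every stationary law satisfies
\[
\Bigl\|\phi_m*\bar\pi-\sum_{a\in\cS}\pi(B_a)\gamma_a\Bigr\|_1\le C\sigma+q(\pi).
\]
\end{lemma}

\begin{proof}
Fix $a\in\cS$, move $a/s$ to the origin, and drop the subscript $a$. We construct an almost invariant density and then couple the chain to it.

\emph{Expansion of one step.} One step is $y\mapsto y+\Xi(y)$, where
\[
\Xi(y)=t\sqrt{h_0}\,\zeta+th_0s^{-1}\{G(a+sy)-G(a)\}.
\]
Let $\cL$ be its action on densities. Apply Taylor's formula to a test function and pass to the adjoint. This gives
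\[
\cL v=\sum_{i=0}^3\frac{(-1)^i}{i!}\Div^i\bigl(v\,\E\Xi^{\otimes i}\bigr)+\frac16\int_0^1(1-\lambda)^3\Div^4\E\bigl[(\mathrm{id}+\lambda\Xi)_*(v\,\Xi^{\otimes4})\bigr]\dd\lambda ,
\]
where the star denotes the image of a density. Since $G$ averages $b$ independent terms, $\E\zeta^{\otimes3}$ and the covariance of $\zeta$ with $s^{-1}\{G(a+sy)-G(a)\}$ both carry a factor $b^{-1/2}$. As $h_0^{3/2}b^{-1/2}=h_0s$, we obtain
\[
\E\Xi=-th_0\Sigma y+O(h_0\sigma),\quad\E\Xi^{\otimes2}=t^2h_0\Omega+O(h_0\sigma),\quad\E\Xi^{\otimes3}=O(h_0\sigma),\quad\Xi^{\otimes4}=O(h_0^2).
\]
Each error term, with all its derivatives in $y$, obeys the stated bound times a polynomial in $|y|$, and in $|\zeta|$ for the last one. The diffeomorphisms $\mathrm{id}+\lambda\Xi$ and their inverses have bounded derivatives of each positive order, and move the origin by at most $C|\zeta|$. Consequently
\[
\cL=I+h_0\cA+h_0\sigma\cR,\qquad\cA v:=t\Div(\Sigma y\,v)+\tfrac12t^2\Div^2(\Omega v),
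\]
where $\cR$ is continuous on Schwartz space, uniformly in all parameters. Moreover $\int\cR v=0$, since $\cL$ preserves mass and $\int\cA v=0$.

\emph{An almost invariant density.} The OU semigroup is given by
\[
\widehat{e^{u\cA}v}(\xi)=\hat v(e^{-tu\Sigma^\top}\xi)\exp\Bigl(-\frac{t^2}2\int_0^u|\Omega^{1/2}e^{-t\lambda\Sigma^\top}\xi|^2\dd\lambda\Bigr).
\]
For $u\ge1$ the integral is at least $c|\xi|^2$, because $V$ is positive definite and the integrand is analytic in $\lambda$. So if $\hat v(0)=0$, every Schwartz seminorm of $e^{u\cA}v$ decays exponentially in $u$. Thus $v_1:=\int_0^\infty e^{u\cA}\cR\gamma\dd u$ is bounded in Schwartz space, has integral zero, and solves $\cA v_1=-\cR\gamma$. Since $\cA\gamma=0$, the function $v:=\gamma+\sigma v_1$ satisfies $\cL v-v=h_0\sigma^2\cR v_1$.

Let $l:=\lceil(A_1+2)\log(1/s)\rceil$. The condition on $b$ gives $\sigma l\le C$. Since $\cL$ is a contraction of $L^1$,
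\begin{equation}\label{eq:almost}
\|\cL^{lN}v-\gamma\|_1\le ClNh_0\sigma^2+C\sigma\le C\sigma .
\end{equation}

\emph{Coupling.} Let $P_y$ be the law of the chain after $l$ blocks, started at $y$. By \eqref{eq:irregular}, all $l$ blocks are regular except with probability at most $Cls^2\le Cs$. On that event, by Lemma~\ref{lem:block}(c), two trajectories started in the ball of radius $\delta/s$ end within $2\delta s^{-1}e^{-2l}\le s^{A_1+1}$ of each other. Therefore
\[
\|\phi_m*(P_y-P_{y'})\|_1\le Cs+Ce^ms^{A_1+1}\le Cs\qquad(|y|,|y'|\le\delta/s).
\]
Integrate over $y'$ against $v$. It has integral one and bounded $L^1$ norm, and $\int_{|y'|>\delta/s}|v|\le Cs$. This gives $\|\phi_m*(P_y-\cL^{lN}v)\|_1\le Cs$. Together with \eqref{eq:almost} and $\|\phi_m*\gamma-\gamma\|_1\le Ce^{-m}$, we obtain
\[
\|\phi_m*P_y-\gamma\|_1\le C\sigma\qquad(|y|\le\delta/s).
\]
Finally, integrate over $y$ in $\bar\pi=\int P_y\,\bar\pi(\mathrm dy)$, using this bound in each of the balls.
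\end{proof}

To prove the theorem, apply Proposition~\ref{prop:key} with $\alpha=1/2$, and take $m_0:=\lceil A\varepsilon^{-1}\log(1/s)\rceil$. The set $\bigcup_{m\ge m_0}E_m$ has measure at most
\[
\sum_{m\ge m_0}e^{-m/2}\le3s^{2A}\le s^A .
\]
The corresponding step sizes thus have measure at most $h_0(h_0/b)^{A/2}$. For every other $t\in[1,2]$, \eqref{eq:fine} gives $\|\bar\pi-\phi_{m_0}*\bar\pi\|_1\le C\{s+q(\pi)\}$. Add the bound of Lemma~\ref{lem:coarse}, with $m=m_0$ and $A_1=A/\varepsilon+1$, and undo the rescaling. \qed

\end{document}
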